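# AN ALL-OR-NOTHING LAW FOR ADAPTIVE FITS TO RANDOMIZED INCOMPLETE MULTI-WAY LAYOUTS

Claude

*Autonomous unpublished manuscript*

Key words: compound decision problem, invariant oracle, minimax regret, multiparametric asymptotics.

Abstract: A fit to a layout with nominal factors is invariant if it ignores the labels of the factor levels. We ask whether one fit can match an oracle that picks the best invariant fit for each table of means. Suppose that $k\ge2$ factors have $p$ randomized levels each and that $q\ge p$ evenly spread cells are observed once, with Gaussian errors of known variance. The oracle forfeits a slowly vanishing fraction of its precision. For bounded means, the minimax regret jumps at $q=p\log p/(kC)$, where $C$ is the Shannon capacity of one cell. Below this value by any fixed factor, the regret tends to zero. Above it by any fixed factor, the regret tends to the full minimax risk, its largest possible value. For means bounded in mean square, the limit is zero if $q=o(p\log p)$ and is Pinsker's bound if $q/(p\log p)$ stays away from zero. The law for bounded means extends to the estimation of cells missing completely at random.

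## 1 Introduction

A large multi-way layout without replication has as many unknown means as observations. A good fit must therefore pool information across cells. Stein (1966) did so by shrinking the terms of an ANOVA decomposition. Beran (2004) treated incomplete layouts and showed, without assuming any submodel, that selection by estimated risk asymptotically matches the best of a limited class of tensor product submodel fits. How large can the candidate class be? When the factors are nominal, the natural endpoint is the class of *all* fits that ignore the labels of the levels. It contains ANOVA, random effects, low-rank and clustering fits, together with their adaptive versions.

For one factor, this is the compound decision problem of Robbins (1951) and Hannan and Robbins (1955), and adaptation to the whole class is possible. See Jiang and Zhang (2009), Greenshtein and Ritov (2009), and the sharp comparisons of Han and Niles-Weed (2024) and Liang and Han (2025). That theory reduces the best invariant fit to a cell-by-cell rule, a reduction that fails for crossed factors. For two factors, Brown, Mukherjee and Weinstein (2018) adapt over linear shrinkage fits in an additive model. Klopp, Tsybakov and Verzelen (2017) give oracle inequalities for block approximations to networks. Closest in aim are the empirical Bayes methods that Wu, Weinstein and Blei (2025) propose for exchangeable arrays.

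This paper finds the limiting minimax regret against the class of all invariant fits. We assume two or more nominal factors of comparable size, an evenly spread randomized plan, Gaussian errors of known variance, and means bounded either uniformly or in mean square. Away from a critical sample size of order $p\log p$, only two limits occur. In sparser layouts, one mixture of tensor product fits is asymptotically as good as every invariant fit, at every such table. In denser layouts, no fit has asymptotically smaller maximum regret than the rule that treats each cell separately. Some restriction on the candidate class is then unavoidable. The jump is total because an arbitrarily small fraction of the cells can hide a key to nearly all the others.

The positive half of this law either averages over noise levels or gives the oracle vanishingly less precise data. The negative half needs neither device. We make no claim of computational efficiency.

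The proofs borrow random coding from Shannon (1948), soft covering from Wyner (1975a) and Han and Verdú (1993), and the secrecy argument from Wyner (1975b). They also use the mixture bound of Yang and Barron (1999) and the passage from couplings to divergences of Polyanskiy and Wu (2016). The abrupt change in the estimation error of a random code at capacity is known; see Merhav, Guo and Shamai (2010).

## 2 Invariant fits to the saturated model

Consider $k\ge2$ nominal factors, of which factor $j$ has $p_j$ levels. A *table* $m$ is an arbitrary real array on the set of cells $\prod_j\{1,\dots,p_j\}$. A *plan* is a list $x=(x_1,\dots,x_q)$ of distinct cells, fixed or random. We call $x_{tj}$ the *slot* of observation $t$ in factor $j$. Let $d_{jl}$ be the number of observations in slot $l$ of factor $j$, and let $D_j=q/p_j$.

The plan is randomized in the usual way. Slot $l$ receives level $\pi_j(l)$, where the $\pi_j$ are uniform permutations, independent of each other and of $x$. We observe the resulting cells $\pi x_t$ and

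$$y=\eta+\sigma z,\qquad \eta_t=m(\pi x_t),\qquad z\sim N(0,I_q),\tag{1}$$

with $z$ independent of $(x,\pi)$. The precision $s=\sigma^{-2}$ is known. The risk of a fit $\hat\eta=\hat\eta(\pi x,y)$ is $R(\hat\eta,m,s)=q^{-1}\mathrm E|\hat\eta-\eta|^2$.

### 2.1 The invariant oracle

A fit is *invariant* if relabeling the levels of any factor leaves the fitted vector unchanged. Such a fit is a function of $(x,y)$. For fixed $m$, the best function of $(x,y)$ is $\mathrm E(\eta|x,y)$, which is itself invariant because $\pi$ is uniform on a group. The least risk among invariant fits is therefore

$$R^*(m,s)=q^{-1}\mathrm E|\mathrm E(\eta|x,y)-\eta|^2 .\tag{2}$$

This is the risk of an oracle who knows the entire table up to relabeling. It is nonincreasing in $s$.

Write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and Kullback-Leibler divergence, with natural logarithms. We use two published results.

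*Risk identities.* Let $P,Q$ be laws on $R^q$ with finite second moments. Let $\eta\sim P$ and $y_s=\eta+s^{-1/2}z$. Let $e_P(s)$ and $e_Q(s)$ be the expected squared errors of the posterior means computed from the priors $P$ and $Q$. Then

$$\int_0^s e_P=2I(\eta;y_s),\qquad \int_0^s(e_Q-e_P)=2\,\mathrm{KL}\big(P*N(0,I_q/s)\,\|\,Q*N(0,I_q/s)\big).\tag{3}$$

See Guo, Shamai and Verdú (2005) and Verdú (2010). We also apply (3) conditionally.

*Capacity.* Let $C(a)$ be the maximum of $I(\mu;\mu+\sigma z_1)$ over laws of $\mu$ on $[-a,a]$. The maximum is attained. The corresponding density $f^*$ of $\mu+\sigma z_1$ satisfies $\mathrm{KL}(N(\mu,\sigma^2)\|f^*)\le C(a)$ for every $|\mu|\le a$ (Smith (1971)).

### 2.2 Tensor product fits that merge levels

Let $P_m$ be the law of $y$ given $x$. For $1\le K_j\le p_j$, let $\theta$ be a $K_1\times\dots\times K_k$ table. Assign each slot $l$ of factor $j$ to an independent uniform group $g_j(l)\in\{1,\dots,K_j\}$. The vector $\{\theta(gx_t)\}$ lies in the tensor product submodel spanned by the group indicators. Let $Q_\theta$ be the law of $\{\theta(gx_t)+\sigma z_t\}$ given $x$.

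The next theorem shows that, in a sparse plan, a small table can imitate the data from any bounded table. It need not approximate the table itself. For $d\ge1$, define

$$\tau(d,K)=\min\Big\{1,\ \inf_{h>0}\big[e^{-h^2\sigma^2/(8a^2d)}+(e^{dC(a)+h}/K)^{1/2}\big]\Big\},$$

and put $\tau(0,K)=0$.

**Theorem 1** *Fix any plan, any table with $\max|m|\le a$, and any $K_j\le p_j$. There exist a $K_1\times\dots\times K_k$ subtable $\theta$ of $m$ and a coupling of $y\sim P_m$ with $\tilde y\sim Q_\theta$ such that*

$$q^{-1}\mathrm E\,\#\{t:y_t\ne\tilde y_t\}\le\delta,\qquad \delta=\sum_j\Big[\frac{K_j}{p_j}+\frac2q\sum_l d_{jl}\,\tau(d_{jl},K_j)\Big].\tag{4}$$

*Proof.* Let $f_1,\dots,f_p$ be normal densities on $R^d$ with covariance $\sigma^2I_d$ and means in $[-a,a]^d$. Let $\bar f$ be their average and $f_U$ their average over a uniformly random subset $U$ of fixed size at least $K$. We first show that

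$$\mathrm E\,\tfrac12\textstyle\int|f_U-\bar f|\le\tau(d,K).\tag{5}$$

Let $f^\circ$ be the $d$-fold product of $f^*$. Under $f_u$, the function $\log(f_u/f^\circ)$ has mean at most $dC(a)$. Each of its partial derivatives is $\sigma^{-2}$ times the difference of two numbers in $[-a,a]$. By Gaussian concentration, the set where $f_u>e^{dC(a)+h}f^\circ$ has $f_u$-probability at most $e^{-h^2\sigma^2/(8a^2d)}$. Setting each $f_u$ to zero on this set changes the left side of (5) by at most that amount.

After this truncation, $f_U$ has pointwise variance at most $K^{-1}e^{dC(a)+h}f^\circ\bar f$. Since $\int(f^\circ\bar f)^{1/2}\le1$, inequality (5) follows.

Now choose independent uniform $K_j$-subsets $U_j$ of the levels. Given these, let $P^{(j)}$ be the law of the data when the slots of factors $1,\dots,j$ receive independent uniform draws from $U_1,\dots,U_j$, and the other factors are randomized as in (1). Then $P^{(0)}=P_m$ and $P^{(k)}=Q_\theta$, where $\theta$ is the subtable on $\prod_jU_j$.

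To couple $P^{(j-1)}$ with $P^{(j)}$, give the other factors the same assignment in both and condition on it. Number the slots of factor $j$ so that $d_{j1}\ge d_{j2}\ge\cdots$. Let $f_{l,u}$ be the density of the observations in slot $l$ when it receives level $u$. Given the levels and observations in earlier slots, these observations have density $f_{l,V_l}$ under $P^{(j-1)}$, where $V_l$ is the set of unused levels. Under $P^{(j)}$ they have density $f_{l,U_j}$. Couple the two maximally, slot after slot.

Both $V_l$ and $U_j$ are uniform subsets, independent of the assignment of the other factors. For $l\le p_j-K_j$, both have at least $K_j$ elements. By (5), the coupling then fails in slot $l$ with probability at most $2\tau(d_{jl},K_j)$. The last $K_j$ slots hold at most $qK_j/p_j$ observations. Joining the $k$ couplings gives (4) on average over the $U_j$, and hence for some choice of them. ∎

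Theorem 1 suggests the following prior $\Lambda$ for the vector of means.

1. Draw each $K_j$ uniformly from $\{1,\dots,p_j\}$, and draw an integer $B\ge2$ with probability $2^{1-B}$.
2. Draw the entries of $\theta$ independently and uniformly from the multiples of $B^{-2}$ in $[-B,B]$. Draw $g$ as above.
3. Add to the values $\theta(gx_t)$ independent integers $\zeta_t$ with probabilities $\frac{B-1}{B+1}B^{-|\zeta_t|}$. These accommodate outlying means.

Let $\hat\eta_\Lambda$ be the posterior mean under $\Lambda$, computed at the precision of the data. It is invariant and has no tuning constants. We evaluate it under the saturated model (1).

## 3 Adaptation to the invariant oracle

Let $q\to\infty$ with $k$, $a>0$ and $\sigma$ fixed. Assume that $p_j\le q$ and that the ratios $p_j/p_{j'}$ are bounded. Call the plans *even* if, for some constant $A$ and all $j\ne j'$,

$$\mathrm E\sum_l(d_{jl}-D_j)^2\le Aq,\qquad \mathrm E\,\#\{(t,t'):x_{tj}=x_{t'j},\ x_{tj'}=x_{t'j'}\}\le A(q+D_jD_{j'}).\tag{6}$$

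Examples are all equireplicate two-way plans, orthogonal arrays of strength two, and simple random samples of cells. Measure replication of the levels by

$$\lambda=(D_1+\dots+D_k)/\log q.$$

Let $\mathcal M$ be one of two sets of tables.

*The cube* $\max|m|\le a$. Here let $\rho$ be the minimax risk for estimating $\mu\in[-a,a]$ from one $N(\mu,\sigma^2)$ observation.

*The ball* $\mathrm{ave}(m^2)\le a^2$. Here let $\rho=a^2\sigma^2/(a^2+\sigma^2)$, the bound of Pinsker (1980).

The minimax regret against an oracle that forfeits a fraction $\epsilon\ge0$ of its precision is

$$\Delta_q(\epsilon)=\inf_{\hat\eta}\sup_{m\in\mathcal M}\big[R(\hat\eta,m,s)-R^*(m,(1-\epsilon)s)\big].\tag{7}$$

The infimum is over all fits, invariant or not. Taking $m=0$ shows that $\Delta_q(\epsilon)\ge0$. Also $\Delta_q(\epsilon)\le\rho$: on the cube, apply the scalar minimax rule to each cell, and on the ball, use $a^2y/(a^2+\sigma^2)$.

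**Theorem 2** *Under the foregoing assumptions, let the plans be even.*

*(a) Suppose that $\limsup\lambda C(a)<1$ for the cube, or that $\lambda\to0$ for the ball. Then*

$$\sup_{m\in\mathcal M}\int_0^s\big[R(\hat\eta_\Lambda,m,s')-R^*(m,s')\big]\,ds'\to0,\tag{8}$$

*and $\Delta_q(\epsilon_q)\to0$ for some sequence $\epsilon_q\to0$.*

*(b) Suppose that $\liminf\lambda C(a)>1$ for the cube, or that $\liminf\lambda>0$ for the ball. Then $\Delta_q(\epsilon_q)\to\rho$ for every sequence $\epsilon_q\to0$, including $\epsilon_q=0$.*

The integrand in (8) is nonnegative, so no cancellation is involved. Whether $\epsilon_q=0$ is permissible in (a) is left open, as is the critical case $\lambda C(a)\to1$.

### 3.1 Proof of part (a)

Fix an integer $B\ge\max(2,a)$. Write $m=m'+m''$, where $m''$ is the integer part of $m$, rounded toward zero, at cells with $|m|>B$, and is zero elsewhere. Then $\mathrm{ave}|m''|\le a^2/B$. Also $\max|m'|\le b$, where $b=a$ for the cube and $b=B$ for the ball. In both cases $\limsup\lambda C(b)<1$.

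For a small fixed $\gamma>0$, put

$$K_j=\big\lceil\exp\{C(b)(D_j+\gamma\log q)+2\gamma\log q\}\big\rceil .$$

Then $\prod_jK_j=O(q^{1-\gamma})$. Because $D_j=O(\log q)$, we also have $K_j/p_j\to0$.

Apply Theorem 1 to $m'$, with $b$ in place of $a$. By (6), slots with $d_{jl}>D_j+\gamma\log q$ hold $O(q/\log q)$ observations in expectation. In the other slots, the choice $h=\gamma\log q$ shows that $\tau(d_{jl},K_j)\to0$ uniformly. Thus $\mathrm E\delta\to0$. Note that $\delta$ does not depend on $m$.

Round the resulting $\theta$ toward zero to multiples of $B^{-2}$. By Cauchy-Schwarz, there is a coupling of $y'\sim P_{m'}$ with $\tilde y\sim Q_\theta$ for which

$$\mathrm E\sum_t|y'_t-\tilde y_t|\le q\big[2(b^2+\sigma^2)^{1/2}\delta^{1/2}+B^{-2}\big].$$

Denote densities by the same letters as their laws. The gradient of $W=\log(P_{m'}/Q_\theta)$ is $s$ times a difference of posterior means, so its components are bounded by $2bs$. Since $\mathrm EW(\tilde y)\le0$,

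$$\mathrm{KL}(P_{m'}\|Q_\theta)\le\mathrm E[W(y')-W(\tilde y)]\le2bsq\big[2(b^2+\sigma^2)^{1/2}\delta^{1/2}+B^{-2}\big].\tag{9}$$

Next write $y=y'+\zeta$, where $\zeta_t=m''(\pi x_t)$ and $y'\sim P_{m'}$. Let $\nu$ be the joint probability function in step 3 of the prior, and let $\bar Q$ be the marginal law of the data under $\Lambda$. Then

$$\bar Q(y)\ge\Lambda(K,B,\theta)\,\nu(\zeta)\,Q_\theta(y').$$

Summing over all possible values of $\zeta$ shows that $\mathrm E[\nu(\zeta)P_m(y)/P_{m'}(y')]\le1$. Hence, by Jensen's inequality,

$$\mathrm{KL}(P_m\|\bar Q)\le\mathrm{KL}(P_{m'}\|Q_\theta)-\log\Lambda(K,B,\theta)-2\,\mathrm E\log\nu(\zeta).\tag{10}$$

The last two terms are controlled by

$$-\log\Lambda(K,B,\theta)\le k\log q+B+\log(2B^3+1)\prod_jK_j=o(q),$$

$$-\mathrm E\log\nu(\zeta)\le q\big[2/(B-1)+a^2B^{-1}\log B\big].$$

Average (9) and (10) over the plan. Letting first $q$ and then $B$ tend to infinity gives

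$$\chi_q:=\sup_{m\in\mathcal M}q^{-1}\mathrm E\,\mathrm{KL}(P_m\|\bar Q)\to0.\tag{11}$$

By (3), the supremum in (8) equals $2\chi_q$.

Finally, add independent noise to $y$ so that its precision becomes uniform on $[(1-\epsilon)s,s]$. Apply $\hat\eta_\Lambda$ and average over the added randomness. By convexity and the monotonicity of $R^*$, this fit has risk at most $R^*(m,(1-\epsilon)s)+2\chi_q/(\epsilon s)$. Take $\epsilon_q=\chi_q^{1/2}$. ∎

### 3.2 Proof of part (b)

Pass to a subsequence along which $\lambda\to\lambda_\infty\in(0,\infty]$. For a scalar prior $G_i$, let $e_i(s)$ and $I_i(s)$ be the Bayes risk and the mutual information from one observation at precision $s$. Both are continuous in $s$.

Choose $G_0$ with $e_0(s)$ as close to $\rho$ as desired. For the cube, take a least favorable prior on $[-a,a]$. For the ball, take $N(0,a^2)$ conditioned on a long symmetric interval, so that the second moment is below $a^2$.

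We construct random tables, with uniformly bounded entries, that lie in $\mathcal M$ with probability tending to one. Fits may be clipped to the range of the entries, so the exceptional event is negligible. It suffices to make the oracle's average risk tend to zero at some fixed precision below $s$, while the Bayes risk at $s$ is nearly $e_0(s)$.

If $\lambda_\infty=\infty$, draw all entries independently from $G_0$. The Bayes risk is $e_0(s)$. By (3), for every $s'>0$,

$$s'qR^*(m,s')\le2H(\pi)\le2\sum_jp_j\log p_j=o(q).$$

From now on let $\lambda_\infty<\infty$, so that each $D_j$ is of exact order $\log q$.

*The table.* A few special levels will carry identifiers that anyone can decode. Where these levels cross, almost no combination of identifiers occurs twice, so only the oracle can interpret the entries. Those entries reveal a pad. The pad reveals a key, and the key unlocks the rest of the layout.

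Choose a compactly supported $G_1$ and a number $c$ with $1/\lambda_\infty<c<I_1(s)$. For the cube, let $G_1$ attain $C(a)$. For the ball, let it be uniform on a long interval. Take $\beta>0$ so small that $c<(1-\beta)^kI_1(s)$. For the ball, require also that

$$\textstyle\int\mu^2dG_0+k\beta\int\mu^2dG_1<a^2.$$

Let $n=\lceil\beta^{1-k}\rceil$ and $L=n\lceil\log^2q\rceil$, and define

$$\alpha_M=(1-\beta)^k,\qquad \alpha_T=\beta(1-\beta)^{k-1}/n\le\beta^k .$$

Fix a small $h>0$, and then $s_1<s$ close enough to $s$, so that

$$c\le(1-\beta)^kI_1(s_1),\qquad \alpha_MI_0(s+h)\le\alpha_TI_1(s_1)+\alpha_MI_0(s_1).\tag{12}$$

Independently for every level of every factor, draw a *tag*. The tag declares the level special with probability $\beta$ and ordinary otherwise. It also gives the level an independent uniform color in $\{1,\dots,L\}$.

Attach further independent uniform variables to the levels. A variable carried by a class of levels of factor $j$, the class having probability $\beta'$, has *rate* $r$ if it takes $\lceil\exp(D_jr/\beta')\rceil$ values. Its total entropy given the tags is then $qr+o(q)$.

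- Each special level of each factor carries an *identifier* of rate $\beta c$.
- Each special level of factor 2 carries a *pad* $v$ of rate $\alpha_TI_1(s_1)$.
- Each ordinary level of factor 1 carries a *key* $\kappa$ of rate $\alpha_TI_1(s_1)$ and a *message* $w$ of rate $\alpha_MI_0(s_1)$.

The tags sort the cells into the following kinds. The share of a kind is the probability that a given cell belongs to it.

| Kind | Levels of the cell | Share | Variables | Law |
|---|---|---|---|---|
| main | all ordinary | $\alpha_M$ | key, message | $G_0$ |
| transfer | only the second is special, and the first two colors agree mod $n$ | $\alpha_T$ | pad, key | $G_1$ |
| $j$-pilot | only the $j$th is special, and the cell is not a transfer cell | $\ge\beta(1-\beta)^k$ | identifier of that level | $G_1$ |
| hard | all special | $\beta^k$ | all $k$ identifiers, pad | $G_1$ |

For each kind, draw a *codebook* of independent values from the stated law, one for every possible combination of the $k$ tags and the listed variables. The entry of $m$ at a cell is the corresponding codebook value. Any remaining cells have entry zero.

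With probability tending to one, two independent uniform cells share no level and have different tags. Thus $\mathrm{ave}(m^2)$ has vanishing variance, and $m\in\mathcal M$ with probability tending to one.

Each slot inherits the tag and variables of its level. These attributes are independent across slots and independent of $(x,\pi)$. We now work with slots.

**Lemma** *Consider a kind with share $\alpha$ and law $G_i$. Let $\omega$ be one of its variables, collected over the slots that carry it, and let $r$ be its rate. For main cells, $\omega$ may also be the pair $(\kappa,w)$, with the rates added. Let $Y$ be the observations of this kind at a fixed precision $s'$. Let $Z$ consist of the plan, the tags, and the codebook and remaining variables of this kind. Then*

$$I(\omega;Y|Z)\ge q\min\{r,\alpha I_i(s')\}-o(q).\tag{13}$$

*In particular, $H(\omega|Y,Z)=o(q)$ if $r\le\alpha I_i(s')$.*

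*Proof.* Suppose that $\omega$ is carried by a class of probability $\beta'$ in factor $j$. In each carrying slot it takes $N$ values, where $\log N=D_jr/\beta'+O(1)$.

Call a cell of this kind in slot $l$ usable if no other cell in that slot has the same $k$ tags. Let $n_l$ be the number of usable cells. The expected number of unusable cells is at most $L^{-1}\mathrm E\sum_ld_{jl}^2=o(q)$.

Given the plan and the tag of a carrying slot, each cell in that slot is of this kind with probability $\alpha/\beta'$. These events are independent for two cells that share no other slot. Thus (6) and Cauchy-Schwarz give

$$\mathrm E\sum_l|n_l-D_j\alpha/\beta'|=O((p_jq)^{1/2})+o(q)=o(q),\tag{14}$$

the sum being over carrying slots.

Given $Z$, the slots are independent, so their informations add. In one slot, keep only the usable cells. The $N$ possible mean vectors are independent, with independent $G_i$ components. Let $W_u$ be the log-likelihood ratio of the $u$th mean vector against independent draws from $G_i*N(0,1/s')$. By symmetry, suppose that the first vector is true. Then $W_1$ is a sum of $n_l$ independent identically distributed terms, with mean $I_i(s')$ and finite variance. For $u\ne1$, $e^{W_u}$ has conditional mean one given the first vector and the data. By Jensen's inequality, the information in the slot is at least

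$$\mathrm E\Big[W_1-\log\frac1N\sum_ue^{W_u}\Big]\ge\mathrm E\big[W_1-\log(1+e^{W_1}/N)\big]\ge\mathrm E\min\{W_1,\log N\}-\log2 .$$

The right side is $\min\{n_lI_i(s'),\log N\}-O(1+n_l^{1/2})$. There are $\beta'p_j$ carrying slots on average. Summing over them and using (14) proves (13). ∎

*The oracle's risk.* Condition on the plan and all codebooks, and use precision $s_1$. The tags have entropy at most $\sum_jp_j\log(2L)=o(q)$. Apply the Lemma successively to:

1. the identifiers of each factor, from the pilot cells, using (12);
2. the pads, from the hard cells, given the identifiers;
3. the keys, from the transfer cells, given the pads;
4. the messages, from the main cells, given the keys.

In each case the rate is at most $\alpha I_i(s_1)$. By the chain rule, all the attributes together have entropy $o(q)$ given the data. Hence so does $\eta$.

Raising the precision to a fixed $s_2\in(s_1,s)$ can therefore add only $o(q)$ to the information about $\eta$. By (3) and monotonicity, the posterior mean given the codebooks has squared error $o(q)$ at $s_2$. For each realized table and set of codebooks, this posterior mean is a function of $(x,y)$. Consequently

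$$\mathrm E\,R^*(m,s_2)\to0.\tag{15}$$

*Secrecy of the key.* Give the statistician the collection $F$ consisting of $x$, $\pi$, the tags, the identifiers, and all codebooks except the hard one. Let $Y_H$ and $Y_T$ be the hard and transfer observations at precision $s$.

Call a hard cell repeated if another hard cell of the plan has the same $k$ identifiers. Count separately the pairs of cells that share no slot and those that share some slot. The expected number of repeated cells is at most

$$q^2e^{-c\sum_jD_j}+e^{-c\min_jD_j}\sum_j\mathrm E\sum_ld_{jl}^2=q^{2-c\lambda}+o(q)=o(q).$$

Given $F$, the observations in unrepeated hard cells are independent of $(v,\kappa,w)$ and of all other observations. Each repeated hard cell and each transfer cell contributes information at most $I_1(s)$, because its conditional entropy is at most that of $G_1*N(0,\sigma^2)$. Moreover, $Y_H$ and $Y_T$ are independent given $(F,v,\kappa,w)$. Therefore

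$$I(v,\kappa,w;Y_H,Y_T|F)\le q\alpha_TI_1(s)+o(q).$$

Now apply the Lemma to the transfer cells in the opposite direction, with the pads as $\omega$. It gives $I(v;Y_T|F,\kappa,w)\ge q\alpha_TI_1(s_1)-o(q)$. Subtracting,

$$I(\kappa,w;Y_H,Y_T|F)\le q\ell+o(q),\qquad \ell=\alpha_T[I_1(s)-I_1(s_1)].\tag{16}$$

*The Bayes risk.* Let $F'$ consist of $F$ and all observations outside the main cells. The pilot and zero cells add no information, because $F$ determines their means. Let $Y_M(s')$ denote the main observations at precision $s'$. The Lemma for $(\kappa,w)$, together with (12) and (16), gives

$$I(\kappa,w;Y_M(s+h)|F')\ge q\big[\alpha_MI_0(s+h)-\ell\big]-o(q).\tag{17}$$

Let $q\phi(s')$ be the least expected squared error for the main means given $F'$ and $Y_M(s')$. The function $\phi$ is nonincreasing, and estimating cell by cell shows that $\phi\le\alpha_Me_0$. By (3) and (17),

$$\int_0^{s+h}(\alpha_Me_0-\phi)\le2\ell+o(1).$$

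Keeping only the interval $[s,s+h]$ yields

$$\phi(s)\ge(1-\beta)^ke_0(s+h)-2\ell/h-o(1).$$

Every fit has average risk at least $\phi(s)$. In view of (15), for every $\epsilon_q\to0$,

$$\liminf\Delta_q(\epsilon_q)\ge(1-\beta)^ke_0(s+h)-2\ell/h.$$

Let $s_1\uparrow s$, so that $\ell\to0$. Then let $h\to0$, $\beta\to0$ and $e_0(s)\to\rho$, in that order. ∎

## 4 Example: cells missing at random

Suppose that every factor has $p$ levels and that $x_1,x_2,\dots$ are sampled uniformly without replacement. We observe the first $q$ cells, where $p\le q<p^k$. The permutations in (1) now leave the law of the observed cells unchanged, so $m$ is simply a fixed table with cells missing completely at random. On the cube, the critical sample size in Theorem 2 is

$$q^*=\frac{p\log p}{k\,C(a)}.$$

For $k=2$ and $a=\sigma$, we have $C(a)\approx.337$ and $\rho\approx.450\sigma^2$; for the latter, see Casella and Strawderman (1981). The limiting regret thus jumps from $0$ to about $.450\sigma^2$ at about $1.48\log p$ observations per row.

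The same sample size governs estimation of the missing means. Let $M(\hat m,m)$ be the expected average squared error of a completion $\hat m$ over the missing cells. As in (2), the least such risk among invariant completions from $t$ cells is

$$M_t^*(m)=\mathrm E\big[\eta_{t+1}-\mathrm E(\eta_{t+1}|x_1,\dots,x_{t+1},y_1,\dots,y_t)\big]^2 .$$

It is nonincreasing in $t$, because the sampled cells are exchangeable. Define

$$\Gamma_q(\epsilon)=\inf_{\hat m}\sup_{\max|m|\le a}\big[M(\hat m,m)-M^*_{\lfloor(1-\epsilon)q\rfloor}(m)\big].$$

Then $0\le\Gamma_q(\epsilon)\le a^2$. The upper bound comes from the completion $\hat m=0$, which ignores the data.

**Theorem 3** *In this sampling model, let $p\to\infty$ with $k\ge2$, $a$ and $\sigma$ fixed. If $\limsup q/q^*<1$, then $\Gamma_q(\epsilon_q)\to0$ for some $\epsilon_q\to0$. If $\liminf q/q^*>1$, then $\Gamma_q(\epsilon_q)\to a^2$ for every $\epsilon_q\to0$.*

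*Proof.* A mixture $Q$ of the laws $N(\mu,\sigma^2)$ with $|\mu|\le a$ is sub-Gaussian with variance factor $a^2+\sigma^2$. The variational formula for divergence therefore gives, for any $P$,

$$(\text{mean of }P-\text{mean of }Q)^2\le V\,\mathrm{KL}(P\|Q),\qquad V=2(a^2+\sigma^2).\tag{18}$$

*Below the threshold.* Modify $\Lambda$ by omitting step 3 and clipping $\theta$ to $[-a,a]$. The proof of (11) still applies, with $m''=0$. Let $\hat m_t$ be the posterior mean completion from the first $t$ cells. By exchangeability, its risk on the final missing cells equals its risk at cell $t+1$. The chain rule for divergence and (18) give

$$\sum_{t<q}\big[M(\hat m_t,m)-M^*_t(m)\big]\le Vq\chi_q.$$

The average of the $\hat m_t$ over $\lfloor(1-\epsilon)q\rfloor\le t<q$ therefore has regret at most $V\chi_q/\epsilon$. Take $\epsilon_q=\chi_q^{1/2}$.

*Above the threshold.* Follow Section 3.2, with $G_0$ uniform on $\{-a,a\}$. If $\lambda_\infty=\infty$, independent entries force average risk at least $a^2$. Meanwhile, (18) and the chain rule give $\sum_{t<q}M_t^*(m)\le VH(\pi)=o(q)$. Monotonicity of $M_t^*$ settles this case.

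If $\lambda_\infty<\infty$, use the table of Section 3.2 with $(1-\gamma)I_i(s)$ replacing $I_i(s_1)$ in all rates. Choose $h>0$ and then $\gamma>0$ so small that

$$c\le(1-\gamma)(1-\beta)^kI_1(s),\qquad(1+h)\alpha_MI_0(s)\le(1-\gamma)\big[\alpha_TI_1(s)+\alpha_MI_0(s)\big].$$

For fixed $\xi>0$, the Lemma applied to the first $\lfloor\xi q\rfloor$ cells gives the bound $q\min\{r,\xi\alpha I_i(s)\}-o(q)$.

Take $\xi=1-\gamma$. As before, the attributes have entropy $o(q)$ given the plan, the codebooks and these observations. By (18) and the chain rule, the oracle's expected squared prediction errors at the subsequent cells sum to $o(q)$. Hence $\mathrm E M^*_{\lfloor(1-\gamma/2)q\rfloor}(m)\to0$.

For the statistician, (16) holds with $\ell=\gamma\alpha_TI_1(s)$. Extend the plan in $F'$ to $\lfloor(1+h)q\rfloor$ cells, without adding observations to $F'$. Given $F'$, the main observations of the extended plan carry information at least $q[(1+h)\alpha_MI_0(s)-\ell]-o(q)$ about $(\kappa,w)$. Equivalently, their conditional law has expected divergence at most $q\ell+o(q)$ from independent draws of $G_0*N(0,\sigma^2)$.

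For a main cell $t$, let $\mu_t$ be the conditional mean of $\eta_t$ given $F'$ and the earlier main observations. The chain rule and (18) give $\mathrm E\sum_t\mu_t^2\le Vq\ell+o(q)$. For $t>q$, cell $t$ is a uniformly chosen missing cell. If it is main, any completion has conditional squared error at least $a^2-\mu_t^2$ there. Averaging over $q<t\le(1+h)q$ gives

$$\mathrm E\,M(\hat m,m)\ge(1-\beta)^ka^2-V\ell/h-o(1).$$

Let $\gamma\to0$ and then $\beta\to0$. ∎
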